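# How Many Groups Must an Axiom of Graded Distributed Belief Mention?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lorini and Rozplokhas axiomatized graded distributed belief with a schema that relates arbitrarily many groups at once. We determine asymptotically how far this number can be reduced. We consider Hilbert calculi in the same language whose rules are finitary and closed under substitution for schematic letters. The *width* of a calculus is the largest number of groups mentioned in one axiom or rule. For $n$ agents, the least width of a sound and complete calculus is $(1/4+O(1/n))\,2^n$. For deriving, by validity-preserving rules, only the validities whose implicit beliefs have grade at most $k$, the least width is $(1+o(1))\binom nk$ when $1\le k=o(n)$, and exactly $n+1$ when $k=1$ and $n\ge2$. The upper bound rests on an asymptotically sharp refinement of the Doignon–Bell–Scarf theorem for coalition inequalities.

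## 1 Introduction

In the belief base approach to epistemic logic [8], accessibility relations are computed from the agents' explicit beliefs. The approach has been extended to distributed belief [7] and to graded belief [10]. Lorini and Rozplokhas [9] combined the two extensions. Their formula $\Box_J^k\varphi$ says that $\varphi$ still follows from the pooled beliefs of group $J$ after any removal of information of total weight at most $k$.

The combination complicates the axioms. Without grades, the only axiom needed to link different groups is monotonicity, which mentions two of them. The calculus of [9] instead uses a schema ranging over all partitions of a grade, with instances that mention all $2^n-1$ groups. Remark 2 of [9] points out this contrast, but gives no lower bound excluding a simpler calculus.

In this paper we show that the number of groups in an axiom can be reduced by a factor of asymptotically four, and no further (Theorem 1). The lower bound holds for every calculus in the same language whose rules are finitary, closed under substitution for schematic letters, and validity-preserving. It is witnessed by a formula that speaks only about the strength of disagreement within groups. We also show how the required number grows with the grades (Theorem 2). In particular, no finite list of such rule schemata works for all numbers of agents, even at grade one.

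Section 2 presents the framework. Section 3 gives an axiomatization of small width. Section 4 introduces an alternative semantics that narrow rules cannot distinguish from the intended one. Section 5 constructs the hard formulas and proves the two theorems.

We first discuss related work. We know of no earlier lower bound on axiomatizations of this logic. The strategy of exhibiting a structure that is representable locally but not globally goes back to Scott and Suppes [13]. Related results concern the length of cancellation conditions for comparative probability [5] and for majorities [11].

On the combinatorial side, our axioms correspond to certificates that a cooperative game has no nonnegative integer core allocation. For real allocations, Helly's theorem gives certificates with at most $n$ coalitions (see [6]). For integer allocations, the theorem of Doignon, Bell and Scarf [4, 2, 12] gives $2^{n-1}$. We extend its parity argument and show that the correct number is $(1+o(1))2^{n-2}$. Large minimal infeasible systems are known to force large branch-and-cut proofs [1]. They need not force wide axioms (Example 1), so our lower bound requires a further construction.

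## 2 Framework

### 2.1 Notation

Let $\mathit{Agt}$ be a set of $n\ge2$ agents. A *group* is a non-empty subset of $\mathit{Agt}$. A *vector* is a function $\delta:\mathit{Agt}\to\mathbb N\cup\{\omega\}$, where $0\in\mathbb N$ and $\omega$ is infinity. We write $\delta(J)=\sum_{i\in J}\delta(i)$. The set $\mathit{Part}(J,k)$ consists of the vectors that have $\delta(J)=k$ and equal $\omega$ outside $J$.

A *label* is a pair $(J,k)$ of a group and a grade $k\in\mathbb N$. A vector $\delta$ *fits* this label if $\delta(J)\le k$. It *avoids* a set of labels if it fits none of them. Increasing entries of a vector preserves avoidance.

### 2.2 Language and semantics

The languages $\mathcal L_0$ and $\mathcal L$ of [9] are given by
$$\alpha::=p\mid\neg\alpha\mid\alpha\wedge\alpha\mid\triangle_i^l\alpha,\qquad
\varphi::=\alpha\mid\neg\varphi\mid\varphi\wedge\varphi\mid\Box_J^k\varphi .$$
Here $p$ ranges over a countably infinite set of atoms, $i$ is an agent, $1\le l\le\omega$, and $(J,k)$ is a label. We write $\Box_\lambda$ for the box with label $\lambda$. Atoms and formulas $\triangle_i^l\alpha$ are called *basic*.

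**Definition 1.** A *vector model* is a tuple $M=(W,\mathcal B,\rho,V)$. Here $W$ is a set of worlds, $V$ is a valuation, $\mathcal B_{i,w}:\mathcal L_0\to\mathbb N\cup\{\omega\}$ is the belief base of agent $i$ at $w$, and $\rho(w,u)$ is a vector for all $w,u\in W$. Call $u$ a *$\lambda$-successor* of $w$ if $\rho(w,u)$ fits $\lambda$.

The formula $\triangle_i^l\alpha$ is true at $w$ iff $\mathcal B_{i,w}(\alpha)\ge l$. The formula $\Box_\lambda\varphi$ is true at $w$ iff $\varphi$ is true at all $\lambda$-successors of $w$. The remaining clauses are classical. We require
$$\rho(w,u)(i)\ \ge\sum_{\alpha\in\mathcal L_0,\ M,u\not\models\alpha}\mathcal B_{i,w}(\alpha).\tag{DOX}$$

We use one result from the literature. By [9, Lemmas 1–4], the same formulas are satisfiable in belief base models, in notional models and in quasi-notional models. Notional models are exactly the vector models with equality in (DOX). Every vector model is a quasi-notional model with group distances $\rho(w,u)(J)$, since the entries of $\rho(w,u)$ supply the partition required there. Hence validity in vector models is validity in the sense of [9].

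### 2.3 Calculi

**Definition 2.** A *schema* is built from $\mathcal L_0$-formulas and schematic letters $A,B,\dots$ using $\neg$, $\wedge$ and boxes. A *rule* consists of finitely many premise schemata and a conclusion schema; an *axiom* is a rule without premises. Its instances arise by substituting arbitrary $\mathcal L$-formulas for the letters. A *calculus* is any set of rules.

A rule *mentions* the groups that index its boxes before substitution. Its *width* is the number of these groups. The width of a calculus is the maximum width of its rules.

A calculus may be infinite, or even non-recursive. Arbitrary side conditions on groups, grades and $\mathcal L_0$-formulas are therefore allowed, and the calculus of [9] has this form. Side conditions on the formulas substituted for letters, such as freshness of an atom, are not allowed.

A rule is *admissible* if each of its instances with valid premises has a valid conclusion. If a calculus derives exactly the valid formulas, all its rules are admissible.

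**Definition 3.** Let $\mathrm{wd}(n)$ be the least width of a calculus that derives exactly the valid formulas. Let $\mathrm{wd}(n,k)$ be the least width of a calculus of admissible rules that derives every valid formula whose boxes have grades at most $k$.

Completeness here concerns single formulas. It cannot be had for infinite sets of assumptions, because $\{\triangle_i^lp:1\le l<\omega\}$ entails $\triangle_i^\omega p$ and no finite subset does.

### 2.4 Covers and disagreement

**Definition 4.** A finite set $X$ of labels is a *cover* of $(J,k)$ if no vector in $\mathit{Part}(J,k)$ avoids $X$. It is *minimal* if no proper subset is a cover.

Equivalently, every vector that fits $(J,k)$ fits a label in $X$. Thus, for every cover $X$ of $\lambda$, all instances of the following axiom are valid:
$$\bigwedge_{\mu\in X}\Box_\mu A\ \to\ \Box_\lambda A.\tag{Cov}$$

In [9], $\Box_J^k\bot$ expresses disagreement of strength at least $k+1$ within $J$. Our hard formulas will be laws of disagreement of the form
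$$\mathrm{Law}(X,k)\ =\ \bigwedge_{\mu\in X}\Box_\mu\bot\ \to\ \Box^k_{\mathit{Agt}}\bot .$$

**Example 1.** Let $1\le k<n$. If every $n-k$ members of a committee disagree, then the whole committee disagrees with strength at least $k+1$. Indeed, the $\binom nk$ labels $(S,0)$ with $|S|=n-k$ cover $(\mathit{Agt},k)$. The cover is minimal, since the indicator vector of $\mathit{Agt}\setminus S$ fits only $(S,0)$.

Nevertheless, this law has a derivation of width $n+1$. For $j\ge1$ and $|J|\ge2$, the labels $(J\setminus\{i\},j-1)$ with $i\in J$ cover $(J,j)$. It suffices to chain the corresponding axioms for $j=1,\dots,k$.

## 3 Axiomatics

We first show that minimal covers account for all interaction between groups. We then bound their size.

For a belief base $B$ with finite support $F$, and $l\in\mathbb N$, put
$$\theta(B,l)=\bigvee_{F'\subseteq F,\ \sum_{\alpha\in F'}B(\alpha)\le l}\ \ \bigwedge_{\alpha\in F\setminus F'}\alpha .$$
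This formula says that the false beliefs in $B$ have total weight at most $l$.

**Definition 5.** For $k\le\omega$, the calculus $\mathbf N_k$ consists of classical propositional logic, necessitation and axiom K for each box, and the following axioms:

1. $\triangle_i^l\alpha\to\triangle_i^{l'}\alpha$, for $l\ge l'$;
2. $\bigwedge_{\alpha\in F}\triangle_i^{B(\alpha)}\alpha\to\Box^l_{\{i\}}\theta(B,l)$, for $B$, $F$ and $l$ as above;
3. (Cov), for every minimal cover of a label of grade at most $k$.

The axioms in items 1 and 2 come from [9]. The next proof adapts the tableau argument given there.

**Lemma 1.** *All rules of $\mathbf N_k$ are admissible, and $\mathbf N_k$ derives every valid formula whose boxes have grades at most $k$.*

*Proof.* Item 2 is valid by (DOX), and item 3 was treated above. The other rules are standard.

We show by induction on box depth that every consistent formula with box grades at most $k$ is satisfiable. By propositional reasoning, it suffices to treat a finite consistent set $\Gamma$ of basic formulas, box formulas and their negations. Put $B_i(\alpha)=\max(\{0\}\cup\{l:\triangle_i^l\alpha\in\Gamma\})$. Take a world $w$ with these bases, at which exactly the atoms in $\Gamma$ are true. By item 1, it satisfies all basic and negated basic formulas in $\Gamma$. At depth zero we finish by setting all entries of $\rho(w,w)$ to $\omega$.

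At positive depth, add $\Box^l_{\{i\}}\theta(B_i,l)$ to $\Gamma$ for every agent $i$ and every $l$ up to the largest box grade in $\Gamma$. This preserves consistency by item 2, and does not increase the depth. Fix $\neg\Box_J^l\varphi\in\Gamma$. For $\delta\in\mathit{Part}(J,l)$, let
$$\chi_\delta=\bigwedge\{\psi:\Box_\mu\psi\in\Gamma\text{ and }\delta\text{ fits }\mu\}.$$

We claim that some $\chi_\delta\wedge\neg\varphi$ is consistent. Call a set $\Psi\subseteq\Gamma$ of box formulas *covering* if its labels cover $(J,l)$, and let $\psi_\Psi$ be the disjunction of its arguments. Then $\Gamma$ derives $\Box_\mu\psi_\Psi$ for every label $\mu$ of $\Psi$. By (Cov) for a minimal subcover, it derives $\Box_J^l\psi_\Psi$.

The conjunction of all $\psi_\Psi$ tautologically implies $\bigvee_\delta\chi_\delta$. Indeed, under an assignment falsifying every $\chi_\delta$, the box formulas in $\Gamma$ with false arguments form a covering set. Hence $\Gamma$ derives $\Box_J^l\bigvee_\delta\chi_\delta$. If every $\chi_\delta$ provably implied $\varphi$, then $\Gamma$ would derive $\Box_J^l\varphi$. This proves the claim.

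For each negated box in $\Gamma$, choose such a $\delta$. By induction, choose a model with a world $u$ satisfying $\chi_\delta\wedge\neg\varphi$. Form the disjoint union of these models and add $w$. Put $\rho(w,u)=\delta$ for each chosen pair, and set all other new distances to $\omega$.

For $i\in J$, the world $u$ satisfies $\theta(B_i,\delta(i))$. For $i\notin J$, we have $\delta(i)=\omega$. So (DOX) holds, and $w$ satisfies $\Gamma$ by construction. ∎

The classical proof of the Doignon–Bell–Scarf theorem takes midpoints of integer points of equal parity. The next lemma also rounds midpoints of points whose parities differ in two coordinates.

**Lemma 2.** *If $X$ is a minimal cover of $(J,k)$ and $m=|J|$, then*
$$|X|\le\Big(1+\frac2m\Big)2^{m-2}\qquad\text{and}\qquad|X|\le\sum_{j=0}^k\binom{m-1}{j}.$$

*Proof.* List $X$ as $(J_1,k_1),\dots,(J_h,k_h)$. By minimality, every $J_t$ is contained in $J$, so we consider only coordinates in $J$.

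Decrease the grades $k_t$ within $\mathbb N$ for as long as the family remains a cover. Afterwards no grade can be decreased and, by minimality of $X$, no member can be deleted. So for each $t$ there is $\delta_t\in\mathit{Part}(J,k)$ with $\delta_t(J_t)\ge k_t$ and $\delta_t(J_s)>k_s$ for all $s\ne t$. As the family is a cover,
$$\delta_t(J_t)=k_t,\qquad \delta_t(J_s)\ge k_s+1\quad(s\ne t).\tag{1}$$
Let $\pi_t\in\{0,1\}^J$ be $\delta_t$ modulo 2.

*Claim.* For $s\ne t$ we have $\pi_s\ne\pi_t$. If $\pi_s$ and $\pi_t$ differ exactly at two coordinates $i,j$, then $J_t$ contains exactly one of $i,j$.

Suppose the claim fails. If $\pi_s=\pi_t$, put $e=0$. Otherwise let $e$ have entries $1$ and $-1$ at $i,j$ and zero elsewhere, with the signs chosen so that $e(J_s)\ge0$. In both cases $e(J_t)=0$.

The vector $\delta=(\delta_s+\delta_t+e)/2$ is integral and has sum $k$. It is nonnegative, because $\delta_s+\delta_t$ is odd wherever $e\neq0$. By (1),
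$$2\delta(J_r)\ge 2k_r+1\quad(r=s,t),\qquad 2\delta(J_r)\ge(2k_r+2)-1\quad(r\ne s,t).$$
Thus $\delta$ avoids the cover. This contradiction proves the claim.

The $h$ distinct points $\pi_t$ each have at most $k$ ones, and their number of ones is congruent to $k$ modulo 2. Each is therefore determined by its first $m-1$ coordinates, which gives the second bound.

For the first bound, let $z$ range over the $2^{m-1}$ points of $\{0,1\}^J$ of the opposite parity. Let $\nu(z)$ count the points $\pi_t$ at Hamming distance one from $z$. Then $\sum_z\nu(z)=mh$.

By the claim, at most $|J_t|(m-|J_t|)\le m^2/4$ points $\pi_s$ lie at distance two from $\pi_t$. Two points at distance two have exactly two common neighbours, so $\sum_z\nu(z)(\nu(z)-1)\le hm^2/2$. The Cauchy–Schwarz inequality gives
$$\frac{m^2h^2}{2^{m-1}}\ \le\ \sum_z\nu(z)^2\ \le\ mh+\frac{hm^2}{2},$$
which rearranges to the first bound. ∎

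## 4 Alternative semantics

For the lower bound, we let some worlds behave as if they had a successor at distance $f(J)$ for each group $J$, where $f$ need not come from any vector. A rule cannot detect this if $f$ can be imitated on the groups that the rule mentions.

**Definition 6.** Let $f$ map groups to $\mathbb N\cup\{\omega\}$. A set $G$ of groups is *$f$-realizable* if there is a finite non-empty set $E$ of vectors with $f(J)=\min_{\varepsilon\in E}\varepsilon(J)$ for all $J\in G$.

**Lemma 3.** *Let $X$ be a finite set of labels. Suppose that $f(\mathit{Agt})\le k$ and that $f(K)>l$ for all $(K,l)\in X$. Then every derivation of $\mathrm{Law}(X,k)$ by admissible rules uses a rule whose set of mentioned groups is not $f$-realizable.*

*Proof.* Suppose there is a derivation without such a rule. Let $\Sigma$ be the finite set of subformulas of its lines, including those under triangles. Let $\Lambda$ be the set of labels of boxes in $\Sigma$. Let $\iota$ be the conjunction of the negations of all basic formulas in $\Sigma$.

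*Marked models.* Write $\mathrm{val}(\varphi)$ for the truth value of $\varphi$ when all basic formulas are false and all box formulas are true. Define the constant
$$\langle\Box_J^l\varphi\rangle=\begin{cases}\top&\text{if }f(J)>l\text{ or }\mathrm{val}(\varphi)\text{ is true},\\ \bot&\text{otherwise.}\end{cases}$$

A *marked model* is a vector model $M$ together with a set $Z$ of worlds that satisfy $\iota$. The relation $\models_Z$ is defined like $\models$, except that at worlds in $Z$ every box formula $\beta$ takes the value $\langle\beta\rangle$. Call a formula *robust* if it is true under $\models_Z$ at all worlds of all marked models.

Marked worlds exist: take empty bases and no true atoms. By the assumptions on $f$, the formula $\mathrm{Law}(X,k)$ is false at every marked world. We obtain a contradiction by showing that every line of the derivation is robust.

Consider a step that applies a rule $\xi_1,\dots,\xi_r/\xi_0$ with substitution $\sigma$, and assume that its premises are robust. Let $G$ be the set of groups mentioned by the rule, and let $E$ witness that $G$ is $f$-realizable.

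*A translation.* Choose an atom $q\notin\Sigma$ and put
$$\eta=\neg q\wedge\iota\wedge\bigwedge_{\lambda\in\Lambda}\Box_\lambda\bot,$$
$$\gamma=q\wedge\iota\wedge\bigwedge_{(J,l)\in\Lambda,\ J\in G}\Big(\Box_J^l\eta\wedge\big(\Box_J^l\bot\leftrightarrow\langle\Box_J^l\bot\rangle\big)\Big).$$
Let $\tau$ fix all $\mathcal L_0$-formulas, commute with $\neg$ and $\wedge$, and act on boxes by
$$\tau(\Box_J^l\varphi)=\begin{cases}\Box_J^l\tau(\varphi)&\text{if }J\in G,\\ (\gamma\wedge\langle\Box_J^l\varphi\rangle)\vee(\neg\gamma\wedge\Box_J^l\tau(\varphi))&\text{if }J\notin G.\end{cases}$$

For a vector model $M$, let $Z_M$ be the set of worlds satisfying $\gamma$. We claim that, for all $\varphi\in\Sigma$,
$$M,w\models\tau(\varphi)\iff M,w\models_{Z_M}\varphi.\tag{2}$$
We argue by induction. The only case that is not immediate is $\Box_J^l\varphi$ with $J\in G$ and $w\in Z_M$. Every $(J,l)$-successor $u$ of $w$ satisfies $\eta$. So $u$ is unmarked, falsifies all basic formulas in $\Sigma$, and has no $\lambda$-successor for $\lambda\in\Lambda$. Hence $\varphi$ has value $\mathrm{val}(\varphi)$ at $u$ under $\models_{Z_M}$. By induction, $\tau(\varphi)$ has the same value under $\models$. Since $w$ satisfies $\gamma$, such a successor exists iff $f(J)\le l$. Therefore $\Box_J^l\tau(\varphi)$ has value $\langle\Box_J^l\varphi\rangle$ at $w$, which proves (2).

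By (2) and robustness, $\tau(\sigma\xi_1),\dots,\tau(\sigma\xi_r)$ are valid. Since $\tau$ commutes with every box in the rule, these formulas are the premises of its instance under $A\mapsto\tau(\sigma A)$. By admissibility, $\tau(\sigma\xi_0)$ is valid. By (2) again, $\sigma\xi_0$ holds throughout every marked model of the form $(M,Z_M)$.

*Arbitrary markings.* Given any marked model $(M,Z)$, we construct $M'$ in two steps.

First, set the weight of every formula outside $\Sigma$ to zero in all bases, empty all bases at worlds in $Z$, and make $q$ true exactly on $Z$. No formula in $\Sigma\cap\mathcal L_0$ changes its truth value, since worlds in $Z$ satisfy $\iota$. The sums in (DOX) therefore do not increase.

Second, for each $\varepsilon\in E$ add a world $u_\varepsilon$ with empty bases and no true atoms. For $w\in Z$, put $\rho(w,u_\varepsilon)=\varepsilon$ and reset the distances from $w$ to old worlds to $\omega$. Set all other new distances to $\omega$. Condition (DOX) still holds because the bases on $Z$ are empty.

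Each $u_\varepsilon$ satisfies $\eta$. For $J\in G$, a world in $Z$ now has a $(J,l)$-successor iff $f(J)\le l$. Hence $Z_{M'}=Z$, and $\sigma\xi_0$ holds throughout $(M',Z)$.

The relation $\models_Z$ never consults distances from marked worlds, and unmarked old worlds have kept their successors. So $(M,Z)$ and $(M',Z)$ agree on $\Sigma$ at all old worlds. Thus $\sigma\xi_0$ is robust. ∎

The following condition rules out the shortcut through intermediate groups seen in Example 1.

**Definition 7.** Let $X$ be a cover of $(\mathit{Agt},k)$ in which no label has group $\mathit{Agt}$. A label $(K,l)\in X$ is *critical* if some $\delta\in\mathit{Part}(\mathit{Agt},k)$ has the following properties:

- **(C1)** $\delta$ avoids $X\setminus\{(K,l)\}$.
- **(C2)** Whenever $K\subsetneq J\subsetneq\mathit{Agt}$, some vector $\varepsilon$ avoids $X$ and has $\varepsilon(J)\le\delta(J)$.

**Lemma 4.** *For $X$ as in Definition 7, every derivation of $\mathrm{Law}(X,k)$ by admissible rules uses a single rule that mentions $\mathit{Agt}$ and the groups of all critical labels.*

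*Proof.* Put $f(\mathit{Agt})=k$. For $J\ne\mathit{Agt}$, put
$$f(J)=\min\{\varepsilon(J):\varepsilon\text{ avoids }X\}.$$
The minimum exists because the constant vector $\omega$ avoids $X$. The assumptions of Lemma 3 hold. It remains to show that a set $G$ of groups is $f$-realizable if it omits $\mathit{Agt}$ or the group $K$ of a critical label.

Let $E_0$ consist of one minimizing vector for each $J\ne\mathit{Agt}$. If $\mathit{Agt}\notin G$, take $E=E_0$.

If $K\notin G$, take $E=E_0\cup\{\delta\}$, with $\delta$ as in Definition 7. Members of $E_0$ have total greater than $k$, as $X$ is a cover, so the minimum on $\mathit{Agt}$ is $k$. For every other $J\in G$ we need $\delta(J)\ge f(J)$. If $J\supsetneq K$, this is (C2). If $J\not\supseteq K$, change $\delta$ to $\omega$ outside $J$. By (C1) the resulting vector avoids $X$, and its value on $J$ is unchanged. ∎

## 5 Lower bounds

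### 5.1 Unrestricted grades

Let $n\ge5$. Choose two agents $a,b$ and let $D$ consist of the other $n-2$. For $T\subseteq D$, let $c_T=a$ if $|T|$ is even and $c_T=b$ if $|T|$ is odd. Define
$$K_T=T\cup\{c_T\},\qquad\lambda_T=\big(K_T,\lfloor|T|/2\rfloor\big).$$
These labels encode, after a change of coordinates, the cross-polytope inequalities commonly used to show that Doignon's bound is tight.

Define $\delta_T\in\mathit{Part}(\mathit{Agt},n-2)$ to be $0$ on $T$ and $1$ on $D\setminus T$, with
$$\delta_T(a)=\lceil|T|/2\rceil,\qquad\delta_T(b)=\lfloor|T|/2\rfloor .$$
Then $\delta_T(K_T)=\lfloor|T|/2\rfloor$. For $U\subseteq D$ of either parity, $\delta_T(c_U)-\lfloor|U|/2\rfloor\ge(|T|-|U|)/2$. Hence, for $U\ne T$,
$$\delta_T(K_U)-\lfloor|U|/2\rfloor\ \ge\ |U\setminus T|+\frac{|T|-|U|}{2}\ =\ \frac{|U\setminus T|+|T\setminus U|}{2}\ >\ 0.\tag{3}$$

To make the labels critical, we discard a small fraction of them and add two others. Split $D$ into blocks $D_1,D_2$ of sizes $\lfloor n/2\rfloor-1$ and $\lceil n/2\rceil-1$. Let $\mathcal T$ be the family of subsets of $D$ that meet both blocks. Put
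$$\mu_j=\big(\mathit{Agt}\setminus D_j,\ n-2-|D_j|\big)\quad(j=1,2),\qquad X=\{\lambda_T:T\in\mathcal T\}\cup\{\mu_1,\mu_2\}.$$
A vector $\delta$ with total $n-2$ fits $\mu_j$ iff $\delta(D_j)\ge|D_j|$.

**Lemma 5.** *The set $X$ covers $(\mathit{Agt},n-2)$, and $\lambda_T$ is critical for every $T\in\mathcal T$.*

*Proof.* **Covering.** Let $\delta\in\mathit{Part}(\mathit{Agt},n-2)$ and $T=\{i\in D:\delta(i)=0\}$. If $T$ misses $D_j$, then $\delta$ fits $\mu_j$. So assume that $T\in\mathcal T$ and that $\delta$ does not fit $\lambda_T$. Then $\delta(c_T)>\lfloor|T|/2\rfloor$. Since $\delta\ge1$ on $D\setminus T$, we have $\delta(a)+\delta(b)\le|T|$. The other agent $c'\in\{a,b\}$ therefore satisfies
$$\delta(c')\le\lfloor(|T|-1)/2\rfloor .$$

If $|T|\ge3$, we can delete one element from $T$ to obtain $U\in\mathcal T$. Then $c_U=c'$, and $\delta$ fits $\lambda_U$.

If $|T|=2$, then $\delta(a)=2$, $\delta(b)=0$, and $\delta=1$ on $D\setminus T$. As $n\ge5$, we can add one element of $D$ to $T$ to obtain $U\in\mathcal T$. Then $\delta(K_U)=1$, so $\delta$ fits $\lambda_U$.

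**Criticality.** Fix $T\in\mathcal T$. The vector $\delta_T$ satisfies (C1), by (3) and because $T$ meets both blocks. For (C2), let $K_T\subsetneq J\subsetneq\mathit{Agt}$. We choose $\varepsilon$ equal to $\omega$ outside $J$, so only labels whose group lies in $J$ need checking.

*Case 1: $J$ omits $a$ or $b$.* Let $\varepsilon(c_T)=\delta_T(J)$, and let $\varepsilon$ be zero on the rest of $J$. Then $\varepsilon(J)=\delta_T(J)$. A label of $X$ whose group lies in $J$ is some $\lambda_U$ with $c_U=c_T$, so $\varepsilon(K_U)=\delta_T(J)$. For $U\ne T$, this exceeds $\lfloor|U|/2\rfloor$ by (3). For $U=T$, it does so because $J\supsetneq K_T$ and $\delta_T$ is positive outside $T$ (recall that $|T|\ge2$).

*Case 2: $a,b\in J$.* Then $J$ omits an agent of some block $D_j$. Let $\varepsilon$ agree on $J$ with $\delta_{T\cap D_j}$. Both $\delta_T$ and $\delta_{T\cap D_j}$ have total $n-2$ and equal $1$ outside $J$. Hence $\varepsilon(J)=\delta_T(J)$.

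Since $T\cap D_j\notin\mathcal T$, inequality (3) shows that $\varepsilon$ fits no $\lambda_U$ with $U\in\mathcal T$. It does not fit $\mu_j$, because $T\cap D_j\ne\emptyset$. Finally, the group of $\mu_{3-j}$ contains $D_j$, so it does not lie in $J$. ∎

**Theorem 1.** *For every $n\ge5$,*
$$\big(2^{\lfloor n/2\rfloor-1}-1\big)\big(2^{\lceil n/2\rceil-1}-1\big)+1\ \le\ \mathrm{wd}(n)\ \le\ \Big(1+\frac2n\Big)2^{n-2}+1 .$$
*In particular, $\mathrm{wd}(n)=(1/4+O(1/n))\,2^n$.*

*Proof.* By Lemma 5, $\mathrm{Law}(X,n-2)$ is valid. By Lemmas 4 and 5, deriving it by admissible rules requires a rule that mentions $\mathit{Agt}$ and all $K_T$ with $T\in\mathcal T$. These groups are distinct, and $|\mathcal T|=(2^{|D_1|}-1)(2^{|D_2|}-1)$.

For the upper bound, $\mathbf N_\omega$ derives exactly the valid formulas, by Lemma 1. Its rules other than (Cov) have width at most one. An axiom (Cov) has width at most one more than the size of its cover. Now apply Lemma 2, noting that $(1+2/m)2^{m-2}$ increases with the integer $m\ge1$. ∎

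For twenty agents, for example, the least width lies between 261,122 and 288,359.

**Remark 1.** The family $\{\lambda_T:T\subseteq D\}$ is also a cover of $(\mathit{Agt},n-2)$. In the covering argument above, any element of $T$ may now be deleted, and $\delta$ fits $\lambda_\emptyset$ when $T=\emptyset$. This cover is minimal by (3). Thus the largest size of a minimal cover lies between $2^{n-2}$ and $(1+2/n)2^{n-2}$. Equivalently, this is the worst-case number of inequalities $x(S)\ge v(S)$, with integer bounds, needed to exclude all nonnegative integer allocations of a fixed total among $n$ players.

### 5.2 Bounded grades

**Theorem 2.** *For $1\le k<n$,*
$$\binom{n-1}{k}+2\ \le\ \mathrm{wd}(n,k)\ \le\ 1+\sum_{j=0}^k\binom{n-1}{j}.$$
*In particular, $\mathrm{wd}(n,1)=n+1$, and $\mathrm{wd}(n,k)=(1+o(1))\binom nk$ whenever $1\le k=o(n)$.*

*Proof.* The upper bound follows from Lemma 1 and the second bound in Lemma 2.

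For the lower bound, fix an agent $a$, put $C=\mathit{Agt}\setminus\{a\}$, and let
$$Y=\{(\mathit{Agt}\setminus S,0):S\subseteq C,\ |S|=k\}\cup\{(C,k-1)\}.$$
Let $\delta\in\mathit{Part}(\mathit{Agt},k)$. If $\delta(a)\ge1$, then $\delta$ fits $(C,k-1)$. Otherwise its support lies in a $k$-element set $S\subseteq C$, and it fits $(\mathit{Agt}\setminus S,0)$. So $Y$ is a cover.

For the label $(\mathit{Agt}\setminus S,0)$, the indicator vector $\delta$ of $S$ satisfies (C1). Let $\mathit{Agt}\setminus S\subsetneq J\subsetneq\mathit{Agt}$. Take $\varepsilon$ equal to $1$ at $a$, to $0$ on the rest of $J$, and to $\omega$ outside $J$. It avoids $Y$, since $C\not\subseteq J$ and all other groups in $Y$ contain $a$. Moreover, $\varepsilon(J)=1\le\delta(J)$. So (C2) holds.

For $(C,k-1)$, the vector with value $k$ at $a$ and zero elsewhere satisfies (C1), and (C2) is vacuous. Thus all $\binom{n-1}{k}+1$ labels are critical. Their groups are distinct, so Lemma 4 gives the lower bound.

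The bounds coincide for $k=1$. The asymptotic statement follows from $\binom{n-1}{k}=(1-k/n)\binom nk$ and $\binom{n-1}{j-1}\le\frac{k}{n-k}\binom{n-1}{j}$ for $1\le j\le k$. ∎

**Corollary 1.** *Consider a finite list of rule schemata, each displaying a fixed number of boxes, with variables for groups, grades and $\mathcal L_0$-formulas and arbitrary side conditions on those variables. No such list is sound and complete for all $n$. If its rules are admissible, then for all large $n$ it fails to derive some valid law of disagreement whose boxes have grades at most one.*

*Proof.* The width of the resulting calculi is bounded independently of $n$. For $k=1$, the formula $\mathrm{Law}(Y,1)$ requires width $n+1$. ∎

## 6 Conclusion

Among calculi in the original language whose rules are finitary and closed under substitution for letters, the axiomatization of Lorini and Rozplokhas has asymptotically four times the least possible width. Replacing its partition schema by the minimal cover axioms attains the optimum asymptotically. The exact value of $\mathrm{wd}(n)$ remains open in general. Our lower bounds do not apply to calculi with auxiliary operators or with freshness conditions on atoms. Rules of the latter kind can replace an infinite family of axioms for comparative probability [3], and it would be interesting to know whether they can do so here.
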